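# A Sharp Gain Threshold and a Braess Paradox for Distributed Interior-Point Dynamics with Single-integrator Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the distributed interior-point protocol of Adibzadeh, Zamani, Suratgar and Menhaj when its signum estimator is too slow to track the curvature of the barrier. Let $c$ be the estimator gain, $\alpha/(t+1)$ the barrier weight, and $p$ the absolute slope of the global objective at a scalar optimum where one constraint is active. Firstly, we show that the central path is locally stable on every $k$-edge-connected network if and only if $kc\alpha\ge p^2$. On trees and vertex-transitive networks it is stable for all positive gains, even when the agents' curvature estimates diverge from one another. Then, we show that an additional link can destroy feasibility. For suitable gains, adding one edge to a path of eighteen agents makes solutions that start arbitrarily close to the central path hit the constraint boundary in finite time. Worked examples close the paper.

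## I. INTRODUCTION

Continuous-time Newton methods need global derivatives, which networked agents have to estimate. We first recall how earlier works handle this step.

The authors of [2] developed centralized prediction-correction dynamics with a vanishing logarithmic barrier. The reference [3] introduced a signum estimator that tracks the average of signals with bounded derivatives, if its gain is large enough. The paper [4] used this estimator to distribute a Newton law, and [5] obtained global convergence with a Hessian estimator whose gains may depend on the state. The reference [1] combined the fixed-gain estimator with a barrier of weight $\alpha/(t+1)$ and a saturated consensus term. The authors of [6] observed that barrier terms need not satisfy the derivative bounds of [4], and designed an estimator-free controller instead. In [1], [4], [5], the convergence analysis relies on the Hessian estimates becoming exact.

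In this paper, we ask on which networks the protocol of [1] works *when they never do*. The question comes from the particular barrier weight in [1]. With this weight, an active constraint produces curvature at a constant rate, while each link carries curvature at a rate of at most $c$. Which rate prevails depends on the cuts of the graph.

We find the exact gain that guarantees stability at each level of edge connectivity, and show that trees need no gain condition at all (Theorem III.9). We also show that one added link can lead to a finite-time collision with the constraint (Theorem III.10). To our knowledge, these are the first stability results and the first sharp gain condition for such protocols with a permanently saturated Hessian estimator.

Our description of the estimator alone builds on known ideas: the link between total variation and cuts [7], clustering under bounded couplings [8], and asymptotic velocities of contractions [9]. Harmful links, in the spirit of Braess's paradox, are known in supply networks [10], directed synchronization [11] and delayed gossip [12]. Here the graph is undirected and free of delays, and the new link does harm by redistributing the agents' Newton gains.

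Section II collects the tools. Section III contains the problem and the results, and Section IV gives concluding remarks.

## II. PRELIMINARIES AND NOTATIONS

### A. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $\mathcal N=\{1,\dots,N\}$, $N\ge2$. It has neighbor sets $\mathcal N_i$, incidence matrix $D$, Laplacian $L=DD^\top$ and algebraic connectivity $\lambda_2$. Put $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

The number of edges leaving a set $S$ is $\operatorname{cut}(S)$. The graph is $k$-edge-connected if $\operatorname{cut}(S)\ge k$ for all nonempty proper $S$. By Mader's theorem [13], a connected vertex-transitive graph of degree $k$ is $k$-edge-connected.

Let $J(u)=\|D^\top u\|_1$. Its subdifferential is $\partial J(u)=D\operatorname{Sgn}(D^\top u)$, where $\operatorname{Sgn}(0)=[-1,1]$. This map is monotone, unchanged by positive scaling of $u$, and bounded in norm by a constant $B$. Every $\gamma\in\partial J(u)$ satisfies $\gamma^\top u=J(u)\ge\sqrt{\lambda_2}\|\Pi u\|$.

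For $q,c>0$, the *profile* $\theta$ is the minimizer of $\frac12\|u-qe_1\|^2+cJ(u)$. It is characterized by $qe_1-\theta\in c\,\partial J(\theta)$, that is, by the existence of flows $\phi_{ji}$ with
$$\theta_i=q\delta_{i1}+c\sum_{j\in\mathcal N_i}\phi_{ji},\qquad \phi_{ji}=-\phi_{ij}\in\operatorname{Sgn}(\theta_j-\theta_i).\tag{1}$$

**Lemma II.1.** The entries of $\theta$ are positive and sum to $q$, and $\theta_1$ is maximal among them. Moreover:

a. If $\mathcal G$ is $k$-edge-connected and $kc\ge q$, then $\theta$ is constant.

b. Let $U$ be a component of $\mathcal G-\{1\}$ with $\operatorname{cut}(S)\ge\operatorname{cut}(U)$ for all nonempty $S\subseteq U$. Then $\theta$ is constant on $U$.

*Proof:* Summing (1) gives $\mathbf 1^\top\theta=q$. Suppose that $\theta$ is not constant. The sum of (1) over the set where $\theta$ is minimal is positive, so $\theta>0$. The sum over the set $S$ where $\theta$ is maximal equals $q\mathbf 1_{\{1\in S\}}-c\operatorname{cut}(S)$ and must be positive. Hence $1\in S$ and $q>c\operatorname{cut}(S)$, which also proves (a).

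If $\theta$ is not constant on $U$, let $S\subsetneq U$ be the set where $\theta|_U$ is minimal. Every edge leaving $S$ leads to a larger value, so
$$\min_U\theta=c\operatorname{cut}(S)/|S|>c\operatorname{cut}(U)/|U|.$$
By (1), the right side is at least the mean of $\theta$ on $U$, a contradiction. ∎

### B. Signum Estimators

For a locally absolutely continuous input $z(t)\in\mathbb R^N$, the estimator of [3] is
$$\nu=\kappa+z,\qquad \dot\kappa\in-c\,\partial J(\nu),\qquad \mathbf 1^\top\kappa=0.\tag{2}$$
We write $\tau=t+1$ and $\tau_0=t_0+1$.

**Lemma II.2.** The solutions of (2) have the following properties.

a. While $\|\dot z\|\le c\sqrt{\lambda_2}/2$, the norm $\|\Pi\nu\|$ decreases at a rate of at least $c\sqrt{\lambda_2}/2$ until it vanishes, and then stays zero.

b. If $z\to b$ and $\mathbf 1^\top b=0$, then $\nu\to0$.

c. Put $d=\kappa/\tau-\theta+qe_1$. If $\|z/\tau-qe_1\|\le\delta$ on $[t_0,t]$, then
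$$\|d(t)\|^2\le(\tau_0/\tau)^2\|d(t_0)\|^2+2cB\delta .$$
In particular, $z/\tau\to qe_1$ implies $\nu/\tau\to\theta$.

*Proof:* Write $\dot\kappa=-c\gamma$. Part (a) follows from $\frac12\frac{d}{dt}\|\Pi\nu\|^2=\dot z^\top\Pi\nu-cJ(\nu)$.

For (b), the vector $u=\kappa+b$ is orthogonal to $\mathbf 1$, and
$$\tfrac12\tfrac d{dt}\|u\|^2\le-cJ(u)+2cB\|z-b\|\le-c\sqrt{\lambda_2}\|u\|+o(1).$$

For (c), let $c\gamma^*=qe_1-\theta$. Then $\tau\dot d=-d-c(\gamma-\gamma^*)$ and $d=(\nu/\tau-\theta)-(z/\tau-qe_1)$. Monotonicity gives $\frac\tau2\frac d{dt}\|d\|^2\le-\|d\|^2+2cB\delta$, and we integrate. ∎

### C. Notations

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $\mathbf 1_S$ is the indicator of $S$. The principal submatrix of $L$ on a proper subset $S$ is $L_S$; it is positive definite. The letter $C$ denotes constants that may change between lines. Differential inequalities hold almost everywhere.

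## III. PROBLEM STATEMENT AND MAIN RESULTS

The agents minimize $F(x)=\sum_if_i(x)$ over $x\in\mathbb R$ subject to $g_i(x)\le0$, $i\in\mathcal N$.

**Assumption III.1.** The functions $f_i,g_i$ are convex and smooth. At the minimizer $x^*$, only the constraint of agent 1 is active, $g_1'(x^*)\neq0$, and $p=|F'(x^*)|>0$.

After a reflection, we may suppose $g_1'(x^*)>0$ and $F'(x^*)=-p$. Define
$$\Phi_i(x,t)=f_i(x)-\frac\alpha\tau\ln(-g_i(x)),\qquad (z_i^1,z_i^2,z_i^3)=(\partial_x\Phi_i,\ \partial_t\partial_x\Phi_i,\ \partial_x^2\Phi_i)(x_i,t).$$
The protocol of [1] runs three copies of (2), with inputs $z^m$, states $\kappa^m$ and outputs $\nu^m$, $m=1,2,3$. It sets
$$\dot x_i=-\frac{\nu_i^1+\nu_i^2}{\nu_i^3}+r_i,\qquad r_i=-\beta_1\sum_{j\in\mathcal N_i}\tanh\big(\beta_2(x_i-x_j)\big).\tag{3}$$
All gains are positive. We consider this differential inclusion on the domain $g_i(x_i)<0$, $\nu_i^3>0$. Its solutions include the Filippov solutions, exist locally, and continue while they stay in a compact part of the domain [14]. The intended behavior is convergence together with the centrality condition of [1]:
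$$x_i\to x^*\quad(i\in\mathcal N),\qquad \mathbf 1^\top z^1\to0.\tag{4}$$

Put $q=p^2/\alpha$, $\beta=\beta_1\beta_2$ and $\psi(X)=X/(1-X)$, and let $\theta$ be the profile for $q$ and $c$. We introduce scaled variables by
$$x_i=x^*-\frac{\alpha}{p\tau}(1-y_i),\qquad v=\frac{\nu^3}\tau .$$
Agent 1 meets its constraint boundary when $y_1=1$. Near $x^*$, the function $\Phi_i-f_i+\delta_{i1}\frac\alpha\tau\ln(x^*-x)$ is $1/\tau$ times a smooth function of $x$. Therefore
$$\begin{gathered}z^1=b+p\psi(y_1)e_1+O(\tau^{-1}),\qquad z^2=-\frac{p\,e_1}{\tau(1-y_1)}+O(\tau^{-2}),\\ \frac{z^3}\tau=\frac{q\,e_1}{(1-y_1)^2}+O(\tau^{-1}),\end{gathered}\tag{5}$$
where $b_i=f_i'(x^*)+p\delta_{i1}$ and $\mathbf 1^\top b=0$. For bounded $y$, (3) becomes
$$\dot y_i=-\frac p\alpha\,\frac{\nu_i^1+\nu_i^2}{v_i}-\beta(Ly)_i+O(\tau^{-1}).\tag{6}$$
The remainders in (5) and (6) are smooth functions of $(y,1/\tau)$, including at $1/\tau=0$ and at $y_1=1$.

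By (5), the central path, which minimizes $\sum_i\Phi_i(\cdot,t)$, has $y=O(1/\tau)$. We measure the deviation from it by
$$E=\|y\|+\|\nu^1\|+\|\nu^2\|+\|v-\theta\|.$$
The next lemma justifies this choice.

**Lemma III.2.** A solution on $[t_0,\infty)$ satisfies (4) if and only if $E\to0$.

*Proof:* If $E\to0$, then (4) follows from (5). Conversely, (4) and (5) give $y_1\to0$, and hence $z^1\to b$, $z^2\to0$ and $z^3/\tau\to qe_1$. Lemma II.2 yields $\nu^1,\nu^2\to0$ and $v\to\theta>0$. Thus $\dot x=r+o(1/\tau)$. For large $t$ we have $r^\top\Pi x\le-\frac12\beta\lambda_2\|\Pi x\|^2$. It follows that $\Pi x=o(1/\tau)$, so $\Pi y\to0$ and $y\to0$. ∎

**Remark III.3.** Under (4), $\kappa^3/\tau\to\theta-qe_1\ne0$. Hence the hypothesis $c>\sup_t\|\kappa_i\|_\infty$ of the convergence theorem in [1] is incompatible with (4) under Assumption III.1. We do not use that theorem.

**Definition III.4.** The central path is *stable* if for every $\varepsilon>0$ there is $\delta>0$ such that every solution with $E(t_0)+1/\tau_0\le\delta$ exists on $[t_0,\infty)$ and satisfies $E\le\varepsilon$ and $E\to0$. Otherwise it is *unstable*.

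Such solutions remain strictly feasible. Section III-C shows that a global statement fails even for two agents.

### A. Centralized Model

Call a state *locked* if $\Pi\nu^1=\Pi\nu^2=0$. All agents then use the centralized numerator in (3), although their denominators may differ. For $(y,v)$ near $(0,\theta)$, equations (5) and (6) give
$$\dot y=-Ay+R(y,v,1/\tau),\qquad A=\beta L+we_1^\top,\qquad w_i=\frac q{N\theta_i}.\tag{7}$$
Here $R$ is smooth, $R(0,v,0)=0$, and its derivative with respect to $(y,v)$ vanishes at $(0,\theta,0)$. The fully centralized law of [1] corresponds to $w=\mathbf 1$. We now locate the spectrum of $A$.

**Lemma III.5.** If $\theta$ is constant on each component of $\mathcal G-\{1\}$, then $-A$ is Hurwitz.

*Proof:* Suppose $(sI+A)u=0$ with $\operatorname{Re}s\ge0$ and $u\ne0$. If $u_1=0$, then $(sI+\beta L)u=0$, so $u$ is constant and hence zero. We may therefore take $u_1=1$.

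The vector $\eta=\mathbf 1-u$ satisfies $\eta_1=0$ and $(sI+\beta L)\eta=s\mathbf 1+w$. On a component $U$, where $w$ has the value $w_U$, this gives $\eta|_U=(s+w_U)(sI+\beta L_U)^{-1}\mathbf 1$. The vector $L_U\mathbf 1$ is the indicator of the neighbors of node 1 in $U$. The first row of the system is therefore
$$s+w_1+\sum_U\sum_j(\mathbf 1^\top\varphi_{Uj})^2\,\mu_{Uj}\,\frac{s+w_U}{s+\mu_{Uj}}=0,$$
where $(\mu_{Uj},\varphi_{Uj})$ are orthonormal eigenpairs of $\beta L_U$. Each fraction has positive real part, because $w_U,\mu_{Uj}>0$. This is a contradiction. ∎

**Lemma III.6.** Let $k\ge1$, $kc<q$ and $\beta>0$. There is a $k$-edge-connected graph for which $-A$ has an eigenvalue with positive real part. For $k=1$, it is a path with one added edge.

*Proof:* *The graph.* Let $\mathcal T$ be a cycle of length $2\ell$ with a tail of $n$ further nodes attached at one node, called the hub. Deleting a cycle edge at the hub leaves a path. Take $k$ copies of $\mathcal T$, and join the $k$ copies of each node into a clique. Let node 1 be a copy of the node opposite to the hub.

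A cut that splits no clique contains $k$ parallel edges. Two nodes of a clique are joined by $k-1$ edge-disjoint paths inside it, and by another through an adjacent clique. So the graph is $k$-edge-connected. Let $Q$ be its set of cycle nodes and $T$ its set of tail nodes. The graph induced on $Q$ is vertex-transitive of degree $k+1$, and hence $(k+1)$-edge-connected.

*The profile.* Define $\vartheta$ on the graph $Q$ by the same minimization as $\theta$, but subtract $c$ from the datum $qe_1$ at each of the $k$ hubs. If $\vartheta$ is constant, it equals $(q-kc)/|Q|>0$. Otherwise its sum over the set where it is minimal is at least $(k+1)c-kc>0$. Thus $\vartheta>0$, and $\vartheta$ does not depend on $n$.

For $c/n<\min\vartheta$, extend $\vartheta$ by $c/n$ on $T$. The flows $1,1-\frac1n,\dots,\frac1n$ along each tail, with zero flow inside the tail cliques, verify (1). Consequently, as $n\to\infty$,
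$$w=W_n\mathbf 1_T+O(1/n),\qquad W_n\to W=q/(kc).$$

*The characteristic equation.* A number $s$ with $\operatorname{Re}s>0$ is an eigenvalue of $-A$ exactly when
$$\chi_n(s):=1+e_1^\top(sI+\beta L)^{-1}w=0.\tag{8}$$
Write $s=2\beta(\cosh\zeta-1)$ with $\operatorname{Re}\zeta>0$. By symmetry, the solution of $(sI+\beta L)u=\mathbf 1_T$ depends only on the distance in $\mathcal T$ from the node opposite to the hub. The equations away from the hub give
$$u_j=u_0\cosh j\zeta\quad(j\le\ell),\qquad u_{\ell+j}=\frac1s+\Big(u_\ell-\frac1s\Big)\frac{\cosh(n+\frac12-j)\zeta}{\cosh(n+\frac12)\zeta}.$$
The equation at the hub is $2u_0\sinh\zeta\,\sinh\ell\zeta+u_\ell-u_{\ell+1}=0$. Solving for $u_0$ and using $\|(sI+\beta L)^{-1}\|\le1/\operatorname{Re}s$, we obtain
$$\chi_n\to\chi=1+\frac{W}{s\,[\cosh\ell\zeta+(1+e^\zeta)\sinh\ell\zeta]}.$$
The convergence is uniform on compact sets where $\operatorname{Re}s>0$, $\operatorname{Re}\zeta>0$ and the denominator does not vanish.

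Define $a>0$ by $\frac32\beta a^2e^a=W\ell^2$. Then $a\to\infty$ and $a/\ell\to0$ as $\ell\to\infty$. Put $\zeta=(a+\xi)/\ell$ with $|\xi-\mathrm i\pi|\le1$. Uniformly on this disc, $s=\beta a^2\ell^{-2}(1+o(1))$, so $\operatorname{Re}s>0$. The bracket equals $\frac32e^{a+\xi}(1+o(1))$. Hence $\chi\to1+e^{-\xi}$, whose only zero in the disc is $\mathrm i\pi$. Taking first $\ell$ and then $n$ large, Rouché's theorem gives a zero of $\chi_n$. ∎

### B. Distributed Algorithm

The full system is discontinuous and time-varying, so the usual linearization principle does not apply. The following lemma replaces it.

**Lemma III.7.** If $-A$ is Hurwitz, the central path is stable, and the solutions in Definition III.4 satisfy $y=O(1/\tau)$.

*Proof:* Consider the region $E+1/\tau\le\rho$. There, (5) and (6) give $\|\dot z^1\|+\|\dot z^2\|\le C\rho$. For small $\rho$, Lemma II.2(a) thus applies to the first two estimators.

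Start with $E(t_0)+1/\tau_0\le\delta<\rho$. While the solution stays in the region, $\|\Pi\nu^1\|$ and $\|\Pi\nu^2\|$ are at most $\delta$, and they vanish after a time $O(\delta)$. Moreover,
$$\|\dot y+Ay\|\le C\rho\|y\|+C\big(1/\tau+\|\Pi\nu^1\|+\|\Pi\nu^2\|\big).\tag{9}$$
For small $\rho$, a quadratic Lyapunov function of $-A$ absorbs the first term and yields $\|y\|\le C\delta$. By (5), the vectors $\nu^1$, $\nu^2$ and $z^3/\tau-qe_1$ are then $O(\delta)$. Lemma II.2(c) gives $\|v-\theta\|\le C\sqrt\delta$.

Hence $E\le C\sqrt\delta$, and for small $\delta$ the solution never leaves the region. Once it is locked, (9) gives $y=O(1/\tau)$. Finally, (5) and Lemma II.2 give $E\to0$. ∎

**Lemma III.8.** If $-A$ has an eigenvalue with positive real part, the central path is unstable. More precisely, there is $\rho>0$ such that, for each $t_0$ and each value of $\Pi v(t_0)$, only a Lebesgue-null set of vectors $y(t_0)$ admits an initially locked solution with $E+1/\tau\le\rho$ for all $t\ge t_0$.

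*Proof:* Split $\mathbb R^N=Y_+\oplus Y_0$ into the spectral subspaces of $-A$ for positive and nonpositive real parts. Choose inner products on them and $\sigma>0$ such that $\langle-Au,u\rangle\ge3\sigma|u|^2$ on $Y_+$ and $\langle-Au,u\rangle\le\sigma|u|^2$ on $Y_0$.

Take two solutions as in the statement. For small $\rho$ both stay locked, so (7) holds. Denote differences by $\Delta$. Let $a_+,a_0$ be the norms of the two components of $\Delta y$, and let $h=\|\Delta v\|$. Then $\|\Delta R\|\le C\rho(a_++a_0+h)$.

With $\hat z=z^3/\tau$, we have
$$\dot v\in\dot{\hat z}+\tau^{-1}\big(\hat z-v-c\,\partial J(v)\big).$$
By (5) and (7), $\dot{\hat z}$ is a smooth function of $(y,v,1/\tau)$ whose $v$-derivative is $O(\rho)$. Monotonicity of $\partial J$ therefore gives $\dot h\le C(a_++a_0)+C\rho h$.

Put $a_1=a_0+\sqrt\rho\,h$. These estimates imply
$$\dot a_+\ge3\sigma a_+-C\sqrt\rho\,(a_++a_1),\qquad \dot a_1\le\sigma a_1+C\sqrt\rho\,(a_++a_1).$$
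For small $\rho$ we get $\frac d{dt}(a_+-a_1)\ge2\sigma(a_+-a_1)$. Both solutions are bounded, so $a_+\le a_1$ at $t_0$.

At that time $\Pi\Delta v=0$ and $\mathbf 1^\top\Delta v=\mathbf 1^\top\Delta\hat z$, so $h\le C(a_++a_0)$. For small $\rho$ it follows that $a_+\le3a_0$. The vectors $y(t_0)$ in question thus lie on a Lipschitz graph over a subset of $Y_0$, which is a null set.

Finally, locked states with $\Pi v=\Pi\theta$ have $E=O(\|y\|+1/\tau)$. This proves instability. ∎

**Theorem III.9.** Suppose that Assumption III.1 holds. Fix $\alpha,\beta_1,\beta_2,c,p>0$ and an integer $k\ge1$.

a. If $kc\alpha\ge p^2$, the central path is stable on every $k$-edge-connected graph.

b. If $kc\alpha<p^2$, there is a $k$-edge-connected graph on which it is unstable for every problem with $|F'(x^*)|=p$. For $k=1$, this graph can be a path with one added edge.

c. Without any condition on the gains, it is stable on every tree, every vertex-transitive graph, and every graph in which agent 1 has a single neighbor.

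In cases (a) and (c), the solutions in Definition III.4 satisfy
$$x_i(t)=x^*-\frac{\alpha}{p(t+1)}+O(t^{-2}).$$

*Proof:* The condition $kc\alpha\ge p^2$ is $kc\ge q$. So (a) follows from Lemmas II.1(a), III.5 and III.7, and (b) from Lemmas III.6 and III.8.

For (c), let $U$ be a component of $\mathcal G-\{1\}$. In the first and third cases, $\operatorname{cut}(U)=1$. In the second, $\operatorname{cut}(U)$ is at most the degree, which equals the edge connectivity. Hence Lemma II.1(b) applies, and Lemmas III.5 and III.7 finish the proof. ∎

Instability in the scaled variables does not by itself cause a loss of feasibility. We now show that such a loss does occur.

**Theorem III.10.** Let $\mathcal G$ be the path $1,2,\dots,18$ with the added edge $\{1,3\}$. For every problem satisfying Assumption III.1, there are gains with the following property. For every $\delta>0$, some solution with $E(t_0)+1/\tau_0\le\delta$ reaches $g_1(x_1)=0$ in finite time. With the same gains and without the added edge, the central path is stable.

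*Proof:* The last assertion is Theorem III.9(c). Put $K=q/(18\beta c)$. We choose a large $K$, then a large $\beta$, and then $c$; these determine $\alpha$. Constants depend only on the graph unless they carry the subscript $K$. Elapsed time and derivatives are measured in the time unit $1/\beta$.

*Step 1: the limit system.* For $q>5c/2$, the profile is
$$\theta=(q-2c,\ c/2,\ c/2,\ c/15,\dots,c/15).$$
Indeed, (1) holds with $\phi_{12}=\phi_{13}=1$, $\phi_{23}=\frac12$, and flows $1,\frac{14}{15},\dots,\frac1{15}$ from node 3 onwards. In (5) and (6), take a locked state with $\kappa^3/\tau=\theta-qe_1$, and set $1/\tau=0$. We obtain
$$\dot y=-Ly-K\psi(y_1)d+\omega(y_1)e_1,\qquad d=(0,2,2,15,\dots,15)^\top,\tag{10}$$
where
$$\omega(X)=-\frac{\psi(X)}{18\beta\,[(1-X)^{-2}-1/(9K\beta)]}.$$
This system depends only on $K$ and $\beta$. For large $\beta$, we have $|\omega(X)|\le C_K|X|/\beta$ on $[-K,1)$.

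We pass to the normal form of [15]. Direct computation gives $d_1=0$, $(Ld)_1=-4$ and $(L^2d)_1=1$. Put $X=y_1$ and $P=-(Ly)_1$. Then
$$y=\eta+\Big(\frac P4-\frac X{16}\Big)d-\frac X4Ld,\qquad \eta_1=(L\eta)_1=0.$$
Without the term $\omega$, system (10) reads
$$\dot X=P,\qquad \dot P=-4K\psi(X)+\tfrac14P+a_0X+l^\top\eta,\qquad \dot\eta=Z\eta+b_0X,\tag{11}$$
where $a_0,l,b_0,Z$ do not depend on $K$. The negative damping $\frac14P$ drives the instability.

We claim that $Z$ is Hurwitz. If $Z\eta=s\eta$ with $\operatorname{Re}s\ge0$, then $(sI+L)\eta$ lies in the span of $d$ and $Ld$. Its first entry is zero, so it equals $ud$ for a scalar $u$. Since $\eta_2=-\eta_3$, rows 2 and 3 give
$$\eta_3=-\frac{2u}{s+3},\qquad \eta_4-\eta_3=-4u.$$
The rows in $T=\{4,\dots,18\}$ give $\eta_4-\eta_3=(15u-s\eta_3)m$, where $m=\mathbf 1^\top L_T(sI+L_T)^{-1}\mathbf 1$ has positive real part. Therefore
$$u\Big[\frac4m+15+\frac{2s}{s+3}\Big]=0.$$
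The bracket has positive real part. Hence $u=0$ and $\eta=0$, which proves the claim.

*Step 2: growth of the energy.* Let $M$ be positive definite with $Z^\top M+MZ=-I$. Put $\Psi(X)=-X-\ln(1-X)$, so that $\Psi'=\psi$ and $X\psi\ge\Psi\ge0$. Define
$$H=\tfrac12P^2+4K\Psi(X),\qquad V=H-\tfrac18XP+\big(\tfrac1{64}-\tfrac{a_0}2\big)X^2-Xl^\top\eta-\eta^\top M\eta .$$
Along (11),
$$\dot V=\tfrac18P^2+\tfrac K2X\psi(X)+\|\eta\|^2+O(X^2+|X|\,\|\eta\|).$$
We have $X^2\le C(\Psi+\Psi^2)$. On $\Omega=\{H\le2K^{7/4}\}$ this gives $|X|\le CK^{3/4}$ and $X^2\le CK^{-1/4}H$. On the same set, the term $\omega$ changes $\dot V$ by at most $C_K(H+\|\eta\|^2)/\beta$. For large $K$ and then large $\beta$, the solutions of (10) in $\Omega$ thus satisfy
$$\dot V\ge\tfrac1{10}(H+\|\eta\|^2),\qquad V\le2H-\tfrac12\eta^\top M\eta.\tag{12}$$

The quadratic part of $V$ takes positive values. By (12), its derivative along the linearization of (10) is positive definite, so that linearization has an eigenvalue with positive real part. The unstable manifold theorem gives a nonzero solution $\bar y$ of (10) that tends to $0$ as $t\to-\infty$.

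While $\bar y$ is in $\Omega$, (12) shows that $V>0$, that $\bar y$ is bounded, and that $\dot V\ge V/20$. Hence $H$ reaches $2K^{7/4}$ at a first time $t_f$. Since $Z$ is Hurwitz, $\|\eta\|\le CK^{3/4}$ up to $t_f$. Consequently, for $t\le t_f$,
$$\|\bar y\|\le CK^{7/8},\qquad |V-H|\le\begin{cases}CK^{13/8}&\text{always,}\\ CK^{3/2}&\text{when }X\ge0.\end{cases}\tag{13}$$

*Step 3: a fast approach to the boundary.* Consider the interval from the last time before $t_f$ at which $H=K^{7/4}$ up to $t_f$. For large $\beta$, on this interval we have
$$\dot H\le H,\qquad \dot X=P+O(1),\qquad \dot P=-4K\psi(X)+O(K^{7/8}).$$
In particular, its length is at least $\ln2$.

The strip $|X|\le\frac12$ is crossed with $|P|\ge K^{7/8}$. Above it $\dot P\le-3K$, and below it $K\le\dot P\le5K$. So visits to the two sides alternate, and each lasts $O(K^{-1/8})$. A complete visit below the strip lasts at least $\frac25K^{-1/8}$.

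Choose a complete visit $[t_1,t_2]$ below the strip, followed by a time $t_3<t_f$ with $X>\frac12$ and $P=0$. By (12), $V\ge V(t_1)+K^{13/8}/25$ on $[t_2,t_f]$. Define $h_*\in(0,\frac14)$ by
$$4K\Psi(1-h_*)=V(t_1)+K^{13/8}/50 .$$
This is possible for large $K$, because $V(t_1)\ge K^{7/4}/2$.

By (13) and the monotonicity of $V$, we have $X<1-h_*$ up to $t_2$, whereas $X(t_3)>1-h_*$. Let $t_*\in(t_2,t_3)$ be the first time with $X=1-h_*$. There $\dot X\ge0$ and $\frac12P^2\ge K^{13/8}/50-CK^{3/2}$. For large $K$, therefore,
$$P(t_*)\ge4K^{3/4}.\tag{14}$$

*Step 4: return to the protocol.* Set $c=p\beta K/h_*^2$. Start (3) at $t_0$ in a locked state with $y=\bar y(-S)$ and $\kappa^3=\tau_0(\theta-qe_1)$. For large $S$ and $t_0$, we have $E(t_0)+1/\tau_0\le\delta$. Fix such an $S$; below, $o(1)$ refers to $t_0\to\infty$.

Since $\dot\kappa^3$ is bounded, $\kappa^3/\tau=\theta-qe_1+o(1)$ on bounded intervals. While the solution is locked, it therefore follows $\bar y$ up to $o(1)$. Until $\bar y$ reaches time $t_*$, (5) and (13) give
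$$\|\dot z^1\|\le CpK^{7/8}/h_*^2,\qquad \|\dot z^2\|=o(1).$$
In our time unit the estimator gain is $c/\beta=pK/h_*^2$. For large $K$, the condition of Lemma II.2(a) thus holds strictly, and the lock persists. The solution reaches a locked state with $y=\bar y(t_*)+o(1)$.

From this state, follow it for a further time of at most $2h_*K^{-3/4}$, as long as $0<h:=1-y_1\le2h_*$ and $\|y\|\le K$. We no longer assume that it is locked. Each entry of $\kappa^1$ and $\kappa^2$ changes by at most $6pK^{1/4}/h_*$. The terms of (6) are then bounded as follows.

- For $j\ne1$, we have $|\nu_j^1+\nu_j^2|\le CpK^{1/4}/h_*$ and $v_j=\theta_j+o(1)$. The Newton term is $O(K^{5/4}/h_*)$, so it moves $y_j$ by $O(K^{1/2})$.
- For agent 1, we have $|\nu_1^1+\nu_1^2|\le CpK^{1/4}/h$ and $v_1\ge q/(2h^2)$. The Newton term is at most $CK^{1/4}/\beta\le1$ in absolute value.
- The remaining terms move $y$ by $O(K^{1/4})$.

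Thus $y$ moves by $O(K^{1/2})$ in total, and $\|y\|<K$ throughout. By (14), $P\ge2K^{3/4}$, so $\dot h\le-K^{3/4}$. Hence $h$ reaches zero before the allotted time ends. ∎

**Remark III.11.** Multiplying all $f_i$, $\alpha$, $c$ and the estimator states by one positive constant leaves the positions unchanged. The restriction $\alpha>1$ of [1] can therefore be met by rescaling the objective. The gains constructed above are extreme, and we have not tried to optimize them.

### C. Numerical Examples

The following values are computed analytically.

First, take the four-agent path of [1], with costs $(x+2)^2$, $x^2$, $(x-10)^2$ and $(x-2)^2$. The active constraint is $x\le1$, and $p=12$. For $\alpha=2$ we have $q=72$, and for $c<54$ the profile is $(72-c,c/3,c/3,c/3)$. With $c=1$, three agents asymptotically underestimate the mean curvature by a factor of 54. Nevertheless, Theorem III.9(c) gives stability, with $x_i=1-\frac1{6(t+1)}+O(t^{-2})$.

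Next, take the graph of Theorem III.10 with $\beta=1$, and let $c\to0$. Then $K\to\infty$ and $w_1\to\frac1{18}$. For large $|s|$, equation (8) reads
$$1+w_1s^{-1}+O(s^{-2})+K\big(4s^{-2}+s^{-3}+O(s^{-4})\big)=0.$$
By Rouché's theorem, it has roots $s=\pm2\mathrm i\sqrt K+\frac7{72}+o(1)$. So the added edge destabilizes the path for every sufficiently small estimator gain.

Finally, take two agents with $f_1=f_2=\frac12(x-1)^2$, $g_1=x$, $g_2=-1$ and arbitrary gains. Start from $\kappa^m(0)=0$ and $x(0)=(-\epsilon,1)$. For a time independent of $\epsilon$, as long as the solution exists, we have $|\kappa_i^m|\le\frac12$ and $x_2\ge\frac12$. Hence $r_1\ge\beta_1\tanh(\beta_2/2)$, while the Newton term of agent 1 is $O(|x_1|)$. For small $\epsilon$, agent 1 reaches the boundary. The stability statements therefore cannot be made global, even on trees.

## IV. CONCLUSIONS

We analyzed a distributed interior-point protocol without assuming that its curvature estimates become exact. Local stability of the central path was reduced to the matrix $\beta L+we_1^\top$, whose weights are fixed by the cuts of the network. This gave the sharp condition $kc\alpha\ge|F'(x^*)|^2$ for the class of $k$-edge-connected networks, and stability for all gains on trees and vertex-transitive networks. We also proved that one added link can turn a stable network into one in which an agent collides with its constraint. The results concern scalar decisions, as in [1], and one active constraint. Vector decisions and several active constraints remain open.

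## REFERENCES

[1] A. Adibzadeh, M. Zamani, A. A. Suratgar, and M. B. Menhaj, "Distributed convex optimization in networks of agents with single-integrator dynamics," arXiv:1707.00037.

[2] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, 63(7), 2018.

[3] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, 57(12), 2012.

[4] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Trans. Autom. Control*, 62(4), 2017.

[5] L. Jiang, Z.-G. Wu, and L. Wang, "Distributed adaptive time-varying optimization with global asymptotic convergence," arXiv:2407.20897.

[6] S. Sun and W. Ren, "Distributed continuous-time optimization with time-varying objective functions and inequality constraints," arXiv:2009.02378.

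[7] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[8] F. De Smet and D. Aeyels, "Clustering in a network of non-identical and mutually interacting agents," *Proc. R. Soc. A*, 465, 2009.

[9] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel J. Math.*, 9, 1971.

[10] D. Witthaut and M. Timme, "Nonlocal failures in complex supply networks by single link additions," arXiv:1305.2060.

[11] J. P. Pade and T. Pereira, "Improving the network structure can lead to functional failures," arXiv:1408.4684.

[12] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

[13] W. Mader, "Minimale $n$-fach kantenzusammenhängende Graphen," *Math. Ann.*, 191, 1971.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

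[15] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
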